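# Interconverting Noisy Postselected Closed Timelike Curves: A Reverse Shannon Theorem and Its Limits in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji, Lloyd, and Wilde determined the rate at which a noisy postselected closed timelike curve (P-CTC) carries messages into the past. We show that the same number governs the conversion of P-CTCs into one another. Given free forward-in-time memory, finite-dimensional quantum P-CTCs of finite, nonzero capacity simulate each other at exactly the ratio of their capacities. The error vanishes uniformly over all chronology-respecting experiments, including those that close causal loops. We then treat networks, modeled as arbitrary acausal processes of finite capacity with $T$ time-ordered entrances. We determine their retrocausal capacity region, by a regularized formula in general and by a single-letter formula for classical networks. Suppose that the simulating network can signal from its last entrance. Then inclusion of capacity regions gives the exact conversion rate if the target is classical, or if either network is a chain of nonoverlapping quantum P-CTCs. For arbitrary quantum networks it gives the rate within a factor of $T$, and this factor is optimal for every $T$.

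---

***Introduction***—A postselected closed timelike curve (P-CTC) models time travel as teleportation whose favorable outcome is guaranteed [1,2]. The same mechanism underlies final-state models of black holes [3]. Ji, Lloyd, and Wilde [4] showed that a noisy P-CTC, represented by a completely positive map $\mathcal N$, sends bits into the past at the optimal rate

$$C_{\rm retro}(\mathcal N)=I_{\max}(\mathcal N)+I^\infty_{\rm doe}(\mathcal N),$$

the sum of its max-information [5] and its regularized Doeblin information [6].

Communication is only one use of a time machine, and one would like to know whether two machines of equal capacity are the same resource. For ordinary channels with free entanglement, the quantum reverse Shannon theorem says that they are [7,8]. That theorem cannot be combined with Ref. [4] to settle the present question, because a causal loop can magnify a small simulation error until it dominates the outcome. The simulation must be accurate in *relative* terms, simultaneously for loops whose weights differ exponentially.

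In this paper we construct such a simulation between any two P-CTCs of finite, nonzero capacity. We then determine how far the result extends to networks with time-ordered entrances, in which several machines may overlap in time and have correlated noise.

Apart from Ref. [4], the closest earlier work is that of Genkina, Chiribella, and Hardy [9], who found the best success probability for simulating a channel backward in time within ordinary quantum theory. Ji, Regula, and Wilde [10] determined capacities under unlimited postselection, and Devin [11] discussed time machines as a thermodynamic resource. Our networks are multi-time objects of the kind studied in Refs. [12,13], and we analyze them with quantum combs [14–16].

***Networks of noisy P-CTCs***—Time is divided into rounds $t=1,\dots,T$. During round $t$ a system $B_t$ comes out of an exit, and the round ends when a system $A_t$ is fed into an entrance. All systems are finite dimensional, and any of them may be trivial.

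A *process* is a completely positive map from all entrances to all exits, which we identify with its Choi operator $W\geq0$. It is *classical* if $W$ is diagonal in a fixed product basis. A single machine is the case $T=1$. A *chain* is a product of machines $\mathcal N_t\colon A_t\to B_t$, one per round. We write $W^{\otimes n}$ for $n$ copies used in parallel.

The agents respect chronology and have unlimited noiseless memory. Their joint action is described by a *strategy*, the transposed Choi operator of their circuit. This is an operator $Y=Y_T\geq0$ satisfying

$$\operatorname{Tr}_{A_t}Y_t=Y_{t-1}\otimes\mathbb 1_{B_t}\quad(1\le t\le T),\qquad Y_0=1.\tag{1}$$

An *experiment* is such a circuit with a recorded outcome $k$. It is described by operators $Y^k\geq0$ that sum to a strategy $Y$. The P-CTC rule [1,4] assigns the probabilities

$$p(k)=\operatorname{Tr}[WY^k]\big/\operatorname{Tr}[WY].\tag{2}$$

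We call $w(Y)=\operatorname{Tr}[WY]$ the *weight* of $Y$.

Throughout, processes are assumed *regular*: for some $c>0$ and all $n$, every strategy for $W^{\otimes n}$ has weight at least $c^n$. This is the finite-capacity assumption. It holds whenever $W>0$, and for a single machine it is equivalent to $C_{\rm retro}<\infty$.

***Communication and simulation***—In a communication problem, the agents are handed finitely many classical or quantum messages. Each must be delivered at a prescribed moment before it is handed over. Let $R_t$ be the total rate of the messages handed over in round $t$, with a qubit counted as two bits.

In a simulation problem, a source process $W$ must imitate a target process $W'$. A *simulator* $\Theta$ is a chronology-respecting circuit with memory. In round $t$ it receives $B_t$, emits $B'_t$, receives $A'_t$, and supplies $A_t$. Together with $W$ it forms a process $\Theta(W)$ on the primed systems.

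The distance $\Delta$ between two processes is the largest total-variation distance between their distributions (2), over all experiments. The *conversion rate* $r(W\to W')$ is the supremum of all $r$ for which there are simulators with

$$\Delta\big(\Theta_n(W^{\otimes n}),\,W'^{\otimes\lfloor rn\rfloor}\big)\to0 .$$

***Main results***—For any two quantum P-CTCs of finite, nonzero capacity,

$$r(\mathcal N\to\mathcal M)=\frac{C_{\rm retro}(\mathcal N)}{C_{\rm retro}(\mathcal M)}.\tag{3}$$

Below this rate the error decays exponentially, and above it the error tends to one. Conversion is therefore reversible, and every such machine is asymptotically equivalent to a binary symmetric channel run backward in time.

For networks, define the weight of the cheapest continuation of a strategy from round $t$ onward, and the corresponding *gain*:

$$w_t(Y)=\min\{w(Y'):Y'_{t-1}=Y_{t-1}\},\qquad \ell_t(Y)=\log\frac{w(Y)}{w_t(Y)}.\tag{4}$$

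Writing $R_{\geq t}=\sum_{s\geq t}R_s$, the retrocausal capacity region is

$$\mathscr C(W)=\operatorname{cl}\bigcup_{n}\ \bigcup_{Y\text{ for }W^{\otimes n}}\big\{R\geq0:\ nR_{\geq t}\leq\ell_t(Y)\ \ \forall t\big\}.\tag{5}$$

For fixed $n$ and $R$, the existence of $Y$ is a semidefinite feasibility problem. The delivery times do not enter, so one formula covers multiple-access, broadcast, and interference configurations. For classical processes, the regularization can be removed (Theorem 2).

Now let

$$\varrho(W,W')=\sup\{r:\ r\,\mathscr C(W')\subseteq\mathscr C(W)\},$$

and suppose that $W$ supports a positive rate from its last round. Then

$$\frac{\varrho(W,W')}{T}\ \leq\ r(W\to W')\ \leq\ \varrho(W,W').\tag{6}$$

The upper bound is an equality for every quantum source when the target is classical. It is also an equality when either process is a chain. Thus the capacity region is a complete asymptotic invariant for classical networks that can signal from their last round. For two chains of arbitrary quantum machines, with $C_{\rm retro}(\mathcal N_T)>0$,

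$$r=\min_t\ \frac{\sum_{s\geq t}C_{\rm retro}(\mathcal N_s)}{\sum_{s\geq t}C_{\rm retro}(\mathcal M_s)}.\tag{7}$$

Capacity can be moved to an earlier entrance without loss, but never to a later one.

Finally, the lower bound in Eq. (6) cannot be improved. For every $T\geq2$ there are a classical and a quantum network whose capacity regions agree to any desired relative accuracy. The quantum network simulates the classical one at rate at least one, while the opposite rate is only about $1/T$. A second entrance is thus enough to make quantum time travel irreversible.

***Optimal strategy***—The simulator has two parts that exchange only one bit per round.

The first part is an ordinary circuit that attempts to imitate the target and reports "pass" or "fail" in each round. If it always passes, the imitation is exact. For $T=1$ this is the scheme of Ref. [9].

The second part operates the source. It follows a strategy of large weight until the first failure and then switches to the cheapest continuation. This extends the amplified teleportation of Ref. [4] to several rounds.

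The main task is to design the first part so that its failures are suppressed relative to the weight of *every* experiment. For quantum targets we solve this problem for each round by a minimax argument and merge the solutions with an operator harmonic mean. For classical targets we do better by splitting the target into type classes. The simulator guesses the type of the entire history before it begins, and the source suppresses the wrong guesses.

***Discussion***—Equation (3) gives the retrocausal capacity the role that the entanglement-assisted capacity has for ordinary channels. Processes need not preserve trace, so the results also cover initial- and final-state boundary conditions that define regular processes.

The distance $\Delta$ refers to experiments with no other acausal resource. Any further machine available to the experimenter must be included in both the source and the target. The exact rate between two general quantum networks with $T\geq2$ remains open, although Theorem 4 shows that capacity regions cannot determine it in a continuous way. Spacelike-separated entrances and noisy memories are not treated here.

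### References

[1] S. Lloyd, L. Maccone, R. Garcia-Patron, V. Giovannetti, and Y. Shikano, Phys. Rev. D **84**, 025007 (2011).

[2] G. Svetlichny, Int. J. Theor. Phys. **50**, 3903 (2011).

[3] G. T. Horowitz and J. Maldacena, J. High Energy Phys. 02 (2004) 008.

[4] K. Ji, S. Lloyd, and M. M. Wilde, *Retrocausal capacity of a quantum channel*, arXiv:2509.08965.

[5] R. König, R. Renner, and C. Schaffner, IEEE Trans. Inf. Theory **55**, 4337 (2009).

[6] I. George, C. Hirche, T. Nuradha, and M. M. Wilde, arXiv:2503.22823.

[7] C. H. Bennett, I. Devetak, A. W. Harrow, P. W. Shor, and A. Winter, IEEE Trans. Inf. Theory **60**, 2926 (2014).

[8] M. Berta, M. Christandl, and R. Renner, Commun. Math. Phys. **306**, 579 (2011).

[9] D. Genkina, G. Chiribella, and L. Hardy, Phys. Rev. A **85**, 022330 (2012).

[10] K. Ji, B. Regula, and M. M. Wilde, *Postselected communication over quantum channels*, arXiv:2308.02583.

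[11] M. Devin, *Thermodynamics of time machines*, arXiv:1302.3298.

[12] Y. Aharonov, S. Popescu, J. Tollaksen, and L. Vaidman, Phys. Rev. A **79**, 052110 (2009).

[13] M. Araújo, P. A. Guérin, and Ä. Baumeler, Phys. Rev. A **96**, 052315 (2017).

[14] G. Gutoski and J. Watrous, in *Proc. 39th ACM Symposium on Theory of Computing* (2007), p. 565.

[15] G. Chiribella, G. M. D'Ariano, and P. Perinotti, Phys. Rev. A **80**, 022339 (2009).

[16] G. Chiribella and D. Ebler, New J. Phys. **18**, 093053 (2016).

[17] M. Sion, Pacific J. Math. **8**, 171 (1958).

[18] I. Csiszár and J. Körner, *Information Theory*, 2nd ed. (Cambridge University Press, 2011), Chap. 2.

---

# Supplemental Material

## I. Notation

Logarithms are to base 2, and $\pi_B$ is the maximally mixed state of $B$. The numbers $R_{\geq t}$ are the *tails* of $R\in[0,\infty)^T$. Every nonincreasing, nonnegative sequence is the tail sequence of exactly one such $R$.

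The *cut capacities* of a regular process are

$$C_t(W)=\max_{R\in\mathscr C(W)}R_{\geq t}.$$

Its *corner* $R^*(W)$ is the vector with tails $C_t(W)$. The corner need not belong to $\mathscr C(W)$.

**Fact 1 (Realization of combs [14,15]).** Consider alternating input and output systems $I_1,O_1,\dots,I_k,O_k$. An operator $G_k\geq0$ is the Choi operator of a circuit with memory that handles these systems in this order if and only if there are operators $G_j$ with $\operatorname{Tr}_{O_j}G_j=G_{j-1}\otimes\mathbb 1_{I_j}$ and $G_0=1$.

These conditions are invariant under transposition, which gives Eq. (1).

## II. Gains and envelopes

For now, $\mathscr C(W)$ denotes the set defined by Eq. (5). Its operational meaning is proved in Sec. III.

**Lemma 1 (Properties of the region).** Let $W$ be regular.

1. The gains of any strategy for $W^{\otimes n}$ are the tails of a point of $n\mathscr C(W)$.
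2. $\mathscr C(W)$ is compact and convex. It contains every $R'\geq0$ whose tails are at most those of one of its points.
3. Let $\xi>0$. For all sufficiently large $n$ and every $R\in\mathscr C(W)$, some strategy for $W^{\otimes n}$ has $\ell_t\geq n(R_{\geq t}-\xi)$ for all $t$.

*Proof.* Item 1 follows from $w_1(Y)\leq\dots\leq w_T(Y)\leq w(Y)$.

All weights lie between $c^n$ and $(\|W\|\prod_td_{B_t})^n$, so the region is bounded. On product strategies, $w$ is multiplicative and $w_t$ is submultiplicative. Gains are therefore superadditive, which gives convexity. Lowering tails preserves the inequalities in Eq. (5). This property passes to the closure by taking termwise minima of tail sequences.

For item 3, compactness provides finitely many points $R^i$ of the union in Eq. (5) whose tails approximate those of every point of $\mathscr C(W)$ within $\xi/2$. Let $R^i$ arise at block length $k_i$. Use its strategy on $\lfloor n/k_i\rfloor$ blocks, and any strategy on the remaining copies. ∎

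**Lemma 2 (Switch).** Let $Y$ be a strategy for $W$. There is a chronology-respecting circuit that receives a flag "pass" or "fail" in each round and has the following weights on $W$: $w(Y)$ if all flags are "pass," and $w_t(Y)$ if the first "fail" occurs in round $t$.

*Proof.* For a flag string $f$, let $Y^f=Y$ if $f$ contains no failure. If its first failure is in round $t$, let $Y^f$ be a fixed minimizer in the definition of $w_t(Y)$. For every $s$, the operator $Y^f_s$ then depends only on $f_1,\dots,f_s$. Hence $\sum_f|f\rangle\langle f|\otimes Y^f$ satisfies Eq. (1) with the flag $f_t$ adjoined to $B_t$, and Fact 1 applies. ∎

An *envelope* of an operator $V\geq0$ on $B_1A_1\cdots B_TA_T$ is a list of operators $Z_t\geq0$ on $B_1A_1\cdots A_{t-1}B_t$ such that

$$V\leq Z_T\otimes\mathbb 1_{A_T},\qquad \operatorname{Tr}_{B_{t+1}}Z_{t+1}\leq Z_t\otimes\mathbb 1_{A_t}\quad(t<T).\tag{S1}$$

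For a strategy $Y$, put

$$z_t(Y)=\operatorname{Tr}[Z_t(Y_{t-1}\otimes\mathbb 1_{B_t})]=\operatorname{Tr}[(Z_t\otimes\mathbb 1_{A_t})Y_t].$$

Equation (S1) implies

$$\operatorname{Tr}[VY]\leq z_T(Y)\leq\dots\leq z_1(Y)=\operatorname{Tr}Z_1 .\tag{S2}$$

Envelopes are the dual variables of the optimization over combs [14,16]. The next lemma shows that one envelope can serve all rounds and all strategies at once.

**Lemma 3 (Common envelope).** Let $W$ be regular, and let $\gamma_t=\max_Y2^{\ell_t(Y)}$. There is an envelope of $W$ such that, for all $t$ and all strategies $Y$,

$$z_t(Y)\leq2\,T!\;\gamma_t\operatorname{Tr}[WY].\tag{S3}$$

*Proof.* Fix $s$. Call a list of positive definite operators $(Z_s,\dots,Z_T)$ an *$s$-envelope* if it obeys those inequalities of Eq. (S1), with $V=W$, that involve only its members. For every strategy $Y$,

$$\inf_{s\text{-envelopes}}z_s(Y)=\max\{w(Y'):Y'_{s-1}=Y_{s-1}\}.\tag{S4}$$

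Indeed, the right-hand side is a semidefinite program in $Y'_s,\dots,Y'_T\geq0$ with the constraints (1), and the $Z_t$ are its Lagrange multipliers. The primal is feasible. The dual is strictly feasible, using large multiples of the identity. There is therefore no duality gap, and positive definite dual points are dense among the feasible ones.

A maximizer $Y'$ in Eq. (S4) satisfies $w(Y')\leq\gamma_sw_s(Y')\leq\gamma_sw(Y)$. The function $z_s(Y)-\gamma_sw(Y)$ is affine in the envelope and in $Y$, and the strategies form a compact convex set. The minimax theorem [17] thus gives

$$\inf_{s\text{-envelopes}}\ \max_Y\,[z_s(Y)-\gamma_sw(Y)]\leq0<\min_Yw(Y).$$

Since $\gamma_s\geq1$, some $s$-envelope $Z^{(s)}$ satisfies $z^{(s)}_s(Y)\leq2\gamma_sw(Y)$ for all $Y$.

To merge these lists, form the harmonic means

$$H_t=\Big(\frac1t\sum_{s\leq t}\big(Z_t^{(s)}\big)^{-1}\Big)^{-1}.$$

They have two properties.

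(a) $H_t\leq tZ_t^{(s)}$ for every $s\leq t$.

(b) If $0\leq X\leq Z_t^{(s)}\otimes\mathbb 1$ for every $s\leq t$, then $X\leq H_t\otimes\mathbb 1$. This follows by averaging the inequalities $X^{1/2}(Z_t^{(s)}\otimes\mathbb 1)^{-1}X^{1/2}\leq\mathbb 1$.

By (b), $W\leq H_T\otimes\mathbb 1$. By (a), $\operatorname{Tr}_{B_{t+1}}H_{t+1}\leq(t+1)Z^{(s)}_t\otimes\mathbb 1$ for every $s\leq t$. By (b) again,

$$\operatorname{Tr}_{B_{t+1}}H_{t+1}\leq(t+1)H_t\otimes\mathbb 1 .$$

Hence $Z_t=(T!/t!)H_t$ is an envelope of $W$. By (a), $Z_t\leq T!\,Z_t^{(t)}$, which proves Eq. (S3). ∎

## III. Retrocausal capacity region

Fix a finite list of messages. Message $i$ is classical or quantum and has dimension $d_i$. It is handed over in round $t_i$, after $A_{t_i-1}$ and before $A_{t_i}$ is supplied, and it must be delivered at a prescribed earlier moment. Put $D_i=d_i$ for a classical message and $D_i=d_i^2$ for a quantum message.

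A code is a chronology-respecting circuit with these inputs and outputs. As in Ref. [4], its error is the worst-case infidelity between input and normalized output. The worst case is taken over all values of the classical messages and all pure states of the quantum messages together with a reference.

**Theorem 1 (Capacity region).** Let $W$ be regular. Prescribe limits for the rates $\frac1n\log D_i$, and let $R_t$ be the sum of these limits over all $i$ with $t_i=t$. If $R\in\mathscr C(W)$, there are codes for $W^{\otimes n}$ with these limiting rates and vanishing error. Otherwise, the error of every such sequence of codes tends to one.

For a quantum message, let $\Pi_i$ be the projector onto the maximally entangled state of two copies of the message system. For a classical message, let $\Pi_i=\sum_m|mm\rangle\langle mm|$. In both cases, a *standard pair* is the normalized $\Pi_i$.

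### A. Converse bound

**Proposition 1.** If a code for $W$ has error at most $\varepsilon<1$, then some strategy $Y$ satisfies, for all $t$,

$$\sum_{i:\,t_i\geq t}\log D_i\leq\ell_t(Y)+\log\frac1{1-\varepsilon}.$$

*Proof.* Use half of a standard pair as each message. Let $\omega$ be the unnormalized state of the other halves and the delivered systems. Summing the fidelity condition over the classical message values gives

$$\operatorname{Tr}\Big[\omega\bigotimes_i\Pi_i\Big]\geq(1-\varepsilon)\operatorname{Tr}\omega .$$

Define $Y$ by running the code, storing every delivered system, and later handing it over as the corresponding message. Classical systems are measured first. This respects chronology because each delivery precedes its handover.

By the teleportation identity, connecting the delivered system to the message input is equivalent to inserting a standard pair and applying the effect $D_i\Pi_i$. Thus

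$$w(Y)=\Big(\prod_iD_i\Big)\operatorname{Tr}\Big[\omega\bigotimes_i\Pi_i\Big]\geq(1-\varepsilon)\Big(\prod_iD_i\Big)\operatorname{Tr}\omega .$$

Define $Y'$ in the same way, except that each message with $t_i\geq t$ is replaced by a maximally mixed state. The two circuits coincide through round $t-1$, so

$$w_t(Y)\leq w(Y')=\Big(\prod_{t_i<t}D_i\Big)\operatorname{Tr}\Big[\omega\bigotimes_{t_i<t}\Pi_i\Big]\leq\Big(\prod_{t_i<t}D_i\Big)\operatorname{Tr}\omega .$$

Dividing the two bounds proves the claim. ∎

### B. Achievability

**Proposition 2.** For every strategy $Y$, there is a code for $W$ with error at most

$$\sum_t2^{-\ell_t(Y)}\prod_{i:\,t_i\geq t}D_i ,$$

where the sum runs over the rounds in which a message with $d_i>1$ is handed over.

*Proof.* At the outset, prepare a standard pair for each message. Deliver one half and store the other. In round $t$, apply the test $\bigotimes_{t_i=t}\Pi_i$ to the new messages and their stored halves. Use the result as the flag in Lemma 2.

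The branch in which all tests pass delivers all messages exactly, and it has weight $w(Y)/\prod_iD_i$. The branch that first fails in round $t$ has weight at most $w_t(Y)/\prod_{t_i<t}D_i$. The error is at most the sum of the latter weights divided by the former. ∎

### C. Asymptotics

*Proof of Theorem 1.* Let $R\in\mathscr C(W)$. Reduce all message rates by a factor $1-\eta$, and take $d_i=1$ for messages of rate zero. Apply Lemma 1(3) with $\xi$ less than $\eta$ times the smallest positive tail of $R$. Proposition 2 gives an exponentially small error. Letting $\eta\to0$ slowly yields the prescribed limiting rates.

Conversely, suppose that the error is at most some $\varepsilon<1$ for infinitely many $n$. Proposition 1 and Lemma 1(1,2) then place $R$ in $\mathscr C(W)$. ∎

### D. Classical processes

A classical process is a nonnegative function of the history $h_T$, where $h_t=(b_1,a_1,\dots,b_t,a_t)$. Define

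$$g_T=W,\qquad g_{t-1}(h_{t-1})=\sum_{b_t}\min_{a_t}g_t(h_{t-1},b_t,a_t).$$

These functions are multiplicative under tensor products.

For any strategy $Y$, the diagonal $y_t$ of $Y_t$ satisfies $\sum_{a_t}y_t(h_t)=y_{t-1}(h_{t-1})$. It follows that $\sum y_tg_t\geq\sum y_{t-1}g_{t-1}$, and hence

$$w(Y)\geq w_t(Y)\geq\sum_{h_{t-1}}y_{t-1}(h_{t-1})\,g_{t-1}(h_{t-1}).\tag{S5}$$

Equality holds for a classical strategy that chooses minimizing inputs from round $t$ onward. In particular, $W$ is regular exactly when $g_0>0$.

For a distribution $P$ on histories with $W>0$, put

$$\Lambda_t(P)=\mathbb E_P\log\frac{W}{g_{t-1}}+\sum_{s\geq t}H(B_s\,|\,B_{<s}A_{<s})_P ,$$

where the value $+\infty$ is allowed.

**Theorem 2 (Single-letter region).** For a regular classical process,

$$\mathscr C(W)=\operatorname{cl}\bigcup_P\big\{R\geq0:\ R_{\geq t}\leq\Lambda_t(P)\ \ \forall t\big\}.$$

The following lemma provides achievability. Its second part will be used for simulation.

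**Lemma 4 (Type classes).** Let $W$ be regular and classical. Let $P$ be a type of length $n$ on the histories with $W>0$, and let $V^P$ be the restriction of $W^{\otimes n}$ to histories of type $P$. There are a strategy $Y^P$ for $W^{\otimes n}$ and an envelope of $V^P$ such that, for all $t$ and all strategies $Y$,

$$\ell_t(Y^P)\geq n\min_{s\leq t}\Lambda_s(P)-O(\log n),\tag{S6}$$

$$z_t(Y)\leq T\,2^{\ell_t(Y^P)}\operatorname{Tr}[W^{\otimes n}Y].\tag{S7}$$

*Proof.* Call a partial history of the $n$ copies *typical* if its empirical distribution equals the corresponding marginal of $P$. Every typical $h_{t-1}$ has the same number $N_t$ of typical extensions $(h_{t-1},b_t)$, and [18]

$$\log N_t=nH(B_t|B_{<t}A_{<t})_P-O(\log n).$$

Each of these has a typical extension by some $a_t$. The functions $W^{\otimes n}$ and $g_{t-1}^{\otimes n}$ take constant values $\bar W$ and $\bar g_{t-1}$ on typical histories. Put

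$$\hat w=\bar WN_1\cdots N_T,\qquad\hat w_t=\bar g_{t-1}N_1\cdots N_{t-1}.$$

Let $Y^P$ reply with a fixed typical extension for as long as the history is typical. Once an atypical $b_s$ appears, it chooses minimizing inputs. This strategy is compatible with $N_1\cdots N_t$ typical histories $h_t$, so $w(Y^P)\geq\hat w$.

Consider its continuation that chooses minimizing inputs from round $t$ onward. Histories that first become atypical in a round $s<t$ contribute at most $\hat w_s$ to the weight. Those typical through round $t-1$ contribute $\hat w_t$. Therefore

$$2^{\ell_t(Y^P)}\geq\hat w\Big/\sum_{s\leq t}\hat w_s .\tag{S8}$$

Since $\log(\hat w/\hat w_s)=n\Lambda_s(P)-O(\log n)$, Eq. (S6) follows.

Let $Z_t$ equal $\bar WN_{t+1}\cdots N_T$ on typical $(h_{t-1},b_t)$ and zero elsewhere. Then $\operatorname{Tr}_{B_t}Z_t$ equals $\bar WN_t\cdots N_T$ on typical $h_{t-1}$ and zero elsewhere, so Eq. (S1) holds for $V^P$. By Eq. (S5),

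$$\hat w_s\,z_s(Y)=\hat w\sum_{h_{s-1}\text{ typical}}y_{s-1}(h_{s-1})\,\bar g_{s-1}\leq\hat w\operatorname{Tr}[W^{\otimes n}Y].$$

Sum over $s\leq t$, use $z_t\leq z_s$, and apply Eq. (S8). This gives Eq. (S7). ∎

*Proof of Theorem 2.* For the converse, let $Y$ be a strategy for $W^{\otimes n}$, and let $P_n=W^{\otimes n}y_T/w(Y)$. With expectations taken under $P_n$, Eq. (S5) and Jensen's inequality give

$$\log w(Y)=\mathbb E\log\frac{W^{\otimes n}y_T}{P_n(h_T)},\qquad \log w_t(Y)\geq\mathbb E\log\frac{g_{t-1}^{\otimes n}\,y_{t-1}}{P_n(h_{t-1})}.$$

The ratio $y_s/y_{s-1}$ is a conditional distribution $y(a_s|h_{s-1},b_s)$. Subtracting,

$$\ell_t(Y)\leq\mathbb E\log\frac{W^{\otimes n}}{g_{t-1}^{\otimes n}}+\sum_{s\geq t}\Big[H(B_s^n|B^n_{<s}A^n_{<s})-\mathbb E\log\frac{P_n(a_s|h_{s-1},b_s)}{y(a_s|h_{s-1},b_s)}\Big].$$

The last expectation is a conditional relative entropy and is nonnegative. Let $\bar P$ be the average single-copy marginal of $P_n$. Subadditivity and concavity of conditional entropy give $\ell_t(Y)\leq n\Lambda_t(\bar P)$.

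For achievability, the inequalities $R_{\geq s}\leq\Lambda_s(P)$ imply $R_{\geq t}\leq\min_{s\leq t}\Lambda_s(P)$. Approximate $P$ by types with the same support and apply Eq. (S6). ∎

## IV. Conversion rates

**Theorem 3 (Conversion).** Let $W$ and $W'$ be regular $T$-round processes with $C_T(W)>0$, and write $\varrho=\varrho(W,W')$.

1. We have $\varrho/T\leq r(W\to W')\leq\varrho$. At every rate above $\varrho$, the error tends to one.
2. If $W'$ is classical, or if either capacity region contains its own corner, then $r(W\to W')=\varrho$. Every smaller rate is then achieved with exponentially small error.

### A. Converse bound

Suppose that at rate $r$ the simulation error is at most $\varepsilon<1$ for infinitely many $n$. Let $R\in\mathscr C(W')$. By Theorem 1, there are codes for $W'^{\otimes\lfloor rn\rfloor}$ that send classical messages at rates $R$ with vanishing error.

For each tuple of message values, running such a code is an experiment. Composing the code with the simulator therefore gives a code for $W^{\otimes n}$ with rates $rR$ and error at most $\varepsilon+o(1)$. By Theorem 1, $rR\in\mathscr C(W)$. Hence $r\leq\varrho$.

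### B. Achievability

**Proposition 3 (One-shot simulation).** Let $W$ and $W'$ be regular. Let $W'=\sum_jV^j$ be a finite sum of nonzero positive operators with envelopes $Z^j$, and let $S^j$ be strategies for $W$. Suppose that, for every strategy $Y$ for $W'$,

$$\sum_j\sum_t2^{-\ell_t(S^j)}z^j_t(Y)\leq\varepsilon\operatorname{Tr}[W'Y].\tag{S9}$$

Then some simulator achieves $\Delta(\Theta(W),W')\leq\varepsilon$.

*Proof.* Fix $j$ and suppress it. Define

$$V_T=V,\qquad V_t=\operatorname{Tr}_{B'_{t+1}}Z_{t+1}\quad(0\leq t<T),\qquad F_t=Z_t\otimes\mathbb 1_{A'_t}-V_t\geq0 .$$

Put $z=V_0=\operatorname{Tr}Z_1>0$. Write $[f]$ for the projector onto a flag string $f$, with letters $\mathsf p$ for pass and $\mathsf f$ for fail. For $0\leq k\leq T$, set

$$G_k=\frac1z\Big([\mathsf p^k]\otimes V_k+\sum_{t\leq k}[\mathsf p^{t-1}\mathsf f^{\,k-t+1}]\otimes F_t\otimes\bigotimes_{t<s\leq k}\big(\pi_{B'_s}\otimes\mathbb 1_{A'_s}\big)\Big).$$

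Tracing out the $k$th flag merges $V_k$ and $F_k$ into $Z_k\otimes\mathbb 1_{A'_k}$, after which every term has the factor $\mathbb 1_{A'_k}$. Removing this factor and tracing out $B'_k$ leaves $G_{k-1}$. Also, $G_0=1$. By Fact 1, $G_T$ is realized by an ordinary circuit that, in round $t$, emits $B'_t$, receives $A'_t$, and emits a flag.

Feed these flags to the circuit of Lemma 2 for the strategy $S$, and let that circuit operate the source. The combination is a simulator. Each flag string is multiplied by the corresponding source weight, so the simulated process is $\frac{w(S)}z(V+E)$, where

$$E=\sum_t2^{-\ell_t(S)}F_t\otimes\bigotimes_{s>t}\big(\pi_{B'_s}\otimes\mathbb 1_{A'_s}\big)\geq0 .$$

By Eq. (1) and $F_t\leq Z_t\otimes\mathbb 1$,

$$\operatorname{Tr}[EY]=\sum_t2^{-\ell_t(S)}\operatorname{Tr}[F_tY_t]\leq\sum_t2^{-\ell_t(S)}z_t(Y).$$

Now choose $j$ at the outset with probability proportional to $z^j/w(S^j)$. The resulting process is proportional to $W'+\sum_jE^j$.

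In any experiment with strategy $Y$, its outcome distribution is a mixture of the correct distribution and another one. The second component has probability at most $\sum_j\operatorname{Tr}[E^jY]/\operatorname{Tr}[W'Y]$, which is at most $\varepsilon$ by Eq. (S9). ∎

### C. Asymptotics

*Proof of Theorem 3.* The converse was proved in Sec. IV A. We first obtain slack in all tails.

Fix $\eta\in(0,1)$ and put $\delta=\eta C_T(W)/2$. Some point $R^0\in\mathscr C(W)$ has all tails at least $C_T(W)$. If $R\in(1-\eta)\mathscr C(W)$, then $R+\eta R^0\in\mathscr C(W)$ by convexity. Lemma 1(3) thus shows that, for all large $n$ and every $R\in(1-\eta)\mathscr C(W)$, some strategy $S$ for $W^{\otimes n}$ satisfies

$$\ell_t(S)\geq nR_{\geq t}+n\delta\quad\text{for all }t.\tag{S10}$$

Below, $m=\lfloor rn\rfloor$.

*Classical targets.* Let $r<\varrho$, and choose $\eta$ with $r\mathscr C(W')\subseteq(1-\eta)\mathscr C(W)$. Decompose $W'^{\otimes m}=\sum_PV^P$ into its polynomially many type classes.

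By Lemma 1(1), the gains of the strategy $Y^P$ of Lemma 4 are the tails of a point of

$$m\mathscr C(W')\subseteq n(1-\eta)\mathscr C(W).$$

Equation (S10) supplies source strategies with $\ell_t(S^P)\geq\ell_t(Y^P)+n\delta$. By Eq. (S7), condition (S9) holds with $\varepsilon=\operatorname{poly}(n)\,2^{-n\delta}$.

*Arbitrary targets.* Suppose that $rR^*(W')\in(1-\eta)\mathscr C(W)$. Lemmas 1(1) and 3 give an envelope of $W'^{\otimes m}$ with

$$z_t(Y)\leq2\,T!\,2^{mC_t(W')}\operatorname{Tr}[W'^{\otimes m}Y].$$

Equation (S10) gives a source strategy with $\ell_t(S)\geq mC_t(W')+n\delta$. Proposition 3, with a single term, gives error at most $2T\,T!\,2^{-n\delta}$. Therefore

$$r(W\to W')\geq\sup\{r:\ rR^*(W')\in\mathscr C(W)\}.\tag{S11}$$

It remains to bound the right-hand side, using Lemma 1(2).

- For each $t$, take a point of $\mathscr C(W')$ attaining $C_t(W')$. The average of these $T$ points has tails at least $C_t(W')/T$. Hence $R^*(W')/T\in\mathscr C(W')$, and Eq. (S11) gives the rate $\varrho/T$.
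- If $R^*(W')\in\mathscr C(W')$, Eq. (S11) gives the rate $\varrho$ directly.
- Suppose that $R^*(W)\in\mathscr C(W)$. For $r<\varrho$ we have $rC_t(W')\leq C_t(W)$ for all $t$, and so $rR^*(W')\in\mathscr C(W)$. Equation (S11) again gives the rate $\varrho$. ∎

### D. Single machines and chains

For a single machine $\mathcal N$, let $\gamma(\mathcal N)$ be the ratio of its largest to its smallest weight. By Refs. [5,6], as restated in Ref. [4, Lemma 1],

$$\log\gamma(\mathcal N)=I_{\max}(\mathcal N)+I_{\rm doe}(\mathcal N).$$

Thus $C_{\rm retro}(\mathcal N)$ is the limit of $\frac1n\log\gamma(\mathcal N^{\otimes n})$, and by superadditivity it is also the supremum.

**Corollary 1 (Reverse Shannon theorem).** A chain of machines $\mathcal N_1,\dots,\mathcal N_T$ of finite capacity is regular, and its capacity region is

$$\Big\{R\geq0:\ R_{\geq t}\leq\sum_{s\geq t}C_{\rm retro}(\mathcal N_s)\ \ \forall t\Big\}.$$

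This region contains its corner. Consequently, Eq. (7) holds for two such chains whenever $C_{\rm retro}(\mathcal N_T)>0$. The case $T=1$ gives Eq. (3).

*Proof.* Let $J_t$ be the Choi operator of $\mathcal N_t$, and put $p_t=\operatorname{Tr}[(J_1\otimes\dots\otimes J_t)Y_t]$.

Contracting $Y_t$ with $J_1\otimes\dots\otimes J_{t-1}$ gives a positive operator on $B_tA_t$ whose partial trace over $A_t$ is $p_{t-1}\mathbb 1_{B_t}$. Thus $p_t/p_{t-1}$ is the weight of a strategy for $\mathcal N_t$ alone. Since $p_{t-1}$ depends only on $Y_{t-1}$,

$$\ell_t(Y)\leq\sum_{s\geq t}\log\gamma(\mathcal N_s).$$

The product of the maximizing strategies attains all these bounds at once. Applying the same argument to tensor powers gives regularity and the stated region. Theorem 3(2) gives the rates. ∎

**Remark 1 (One-shot form).** For $T=1$, an optimal envelope of the target has $z_1=\max_Y\operatorname{Tr}[W'Y]$. Proposition 3 then shows that one use of $\mathcal N$ simulates one use of $\mathcal M$ with error at most $\gamma(\mathcal M)/\gamma(\mathcal N)$.

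**Remark 2 (Further targets).** The equality $r=\varrho$ also holds if $W'$ and some classical process simulate each other exactly. This covers regular networks built from the following machines, with arbitrarily overlapping time intervals.

- A Pauli channel and the classical additive-noise channel with the same error distribution simulate each other by dense coding and teleportation. The entangled pair is prepared at the exit.
- A measurement channel with effects $E_b$ is equivalent to the classical process with $W(b,0)=\lambda_{\min}(E_b)$ and $W(b,1)=\lambda_{\max}(E_b)$. In one direction, remember $b$ and feed in the appropriate eigenvector. In the other, write $E_b=\lambda_{\min}(\mathbb 1-F_b)+\lambda_{\max}F_b$ with $0\le F_b\le\mathbb 1$, and measure $\{\mathbb 1-F_b,F_b\}$.

## V. Irreversibility of quantum networks

**Theorem 4 (The factor $T$ is optimal).** For every $T\geq2$ and $\eta>0$, there are a classical process $W>0$ and a quantum process $W'>0$, with $C_T(W)>0$, such that

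$$\mathscr C(W)\subseteq\mathscr C(W')\subseteq(1+\eta)\mathscr C(W),$$

$$r(W'\to W)\geq1,\qquad r(W\to W')\leq\frac{1+\eta}T .$$

Neither process has exits, so a strategy is a state and $Y_t$ is its marginal on the first $t$ entrances.

Fix a large number $x$ and put

$$c_t=x^{T+1-t},\qquad K_t=2^{c_t},\qquad\theta_1=\frac1{c_1},\qquad\theta_t=\frac1{c_t}-\frac1{c_{t-1}}\quad(t\geq2).$$

Then $\sum_t\theta_tR_{\geq t}=\sum_tR_t/c_t$. Let $\Sigma$ be the simplex of all $R\geq0$ for which this sum is at most one.

The classical process takes an index $j\in\{1,\dots,T\}$ in round 1 and a bit $a_t$ in every round. Its weight is

$$W(j,a_1,\dots,a_T)=K_j^{a_j}.$$

Here $\log(W/g_{t-1})$ is at most $c_j$ for $t\leq j$ and is zero for $t>j$. Every history therefore satisfies

$$\sum_t\theta_t\log\frac W{g_{t-1}}\leq1 .\tag{S12}$$

Histories with $a_j=1$ attain the nonzero vertices of $\Sigma$. By Theorem 2, $\mathscr C(W)=\Sigma$.

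The quantum process takes a system $\mathbb C^T$, with basis $e_1,\dots,e_T$, in round 1. In each later round it takes a qubit with basis labeled by $s_t=\pm1$. It is

$$W'=\sum_s(\mathbb 1+U_s)\otimes|s\rangle\langle s|,\qquad U_s=|u_s\rangle\langle u_s|,\qquad u_s=\sqrt{K_1}\,e_1+\sum_{t\geq2}s_t\sqrt{K_t}\,e_t .$$

Its smallest eigenvalue is one. For $t\geq2$, define

$$v_\pm^t=e_1\mp\sqrt{K_1/K_t}\;e_t .$$

These vectors satisfy

$$v^t_\pm\perp u_s\ \text{ if }s_t=\pm1,\qquad e_1=\tfrac12(v^t_++v^t_-),\qquad\|v^t_\pm\|^2\leq2K_1/K_t .\tag{S13}$$

### A. Capacity region

**Proposition 4.** With $\kappa=2T+1$,

$$\Sigma\subseteq\mathscr C(W')\subseteq\Big(1+\frac{2T\log\kappa}x\Big)\Sigma .$$

*Proof.* The input $e_1$ has gain $\ell_1\geq c_1$. For $t\geq2$, the normalized input $v_+^t$ has weight at least $K_t$ if $s_t=-1$ and weight one if $s_t=+1$. Choosing $s_t=-1$ gives $\ell_1\geq\dots\geq\ell_t\geq c_t$. This proves the first inclusion.

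For the second, let $u_{<t}$ be the projection of $u_s$ onto $e_1,\dots,e_{t-1}$, and put

$$Q_t(s)=\mathbb 1+|u_{<t}\rangle\langle u_{<t}|/K_t .$$

We have $\|u_s-u_{<t}\|^2\leq TK_t$. Applying $|a+b\rangle\langle a+b|\leq2|a\rangle\langle a|+2\|b\|^2\mathbb 1$ in both directions gives

$$\kappa^{-1}Q_t(s)\leq\mathbb 1+U_s/K_t\leq\kappa\,Q_t(s).\tag{S14}$$

Let $Y$ be a strategy for $W'^{\otimes n}$. For a list $\mathbf s=(s^1,\dots,s^n)$ of sign strings, put $Y_{\mathbf s}=\langle\mathbf s|Y|\mathbf s\rangle$, and define

$$q_t=\sum_{\mathbf s}\operatorname{Tr}\Big[Y_{\mathbf s}\bigotimes_iQ_t(s^i)\Big],\qquad\bar q_t(Y)=\sum_{\mathbf s}\operatorname{Tr}\Big[Y_{\mathbf s}\bigotimes_i\big(\mathbb 1+U_{s^i}/K_t\big)\Big].$$

The number $q_t$ depends only on $Y_{t-1}$, and $q_1=1$. By Eq. (S14), $q_t$ and $\bar q_t(Y)$ agree within a factor $\kappa^n$.

For $t\geq2$ we have $K_t=K_{t-1}^{1/x}$. Hölder's inequality gives, for all $y\geq0$,

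$$1+y/K_t\leq(1+y/K_{t-1})^{1/x}(1+y)^{1-1/x}.$$

Apply this to the eigenvalues of the commuting operators $U_{s^i}$. A second use of Hölder's inequality, over $\mathbf s$ and the joint eigenvalues, shows that every strategy $Y'$ satisfies

$$\bar q_t(Y')\leq\bar q_{t-1}(Y')^{1/x}\,w(Y')^{1-1/x}.$$

Take $Y'$ to be the cheapest continuation of $Y$ from round $t$. It has the same $q_t$ and $q_{t-1}$ as $Y$, so

$$q_t\leq\kappa^{2n}q_{t-1}^{1/x}\,w_t(Y)^{1-1/x}.$$

Taking logarithms and dividing by $c_t\geq x$,

$$\frac{\log q_t}{c_t}-\frac{\log q_{t-1}}{c_{t-1}}\leq\theta_t\log w_t(Y)+\frac{2n\log\kappa}x .$$

Sum this over $t=2,\dots,T$. We also have $q_1=1\leq w_1(Y)$, $\sum_t\theta_t=1/c_T$, and, by Eq. (S14), $w(Y)\leq(\kappa K_T)^nq_T$. Together these give

$$\sum_t\theta_t\,\ell_t(Y)\leq n\Big(1+\frac{2T\log\kappa}x\Big),$$

which is the second inclusion. ∎

### B. Simulation cost

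**Proposition 5.** We have $r(W\to W')\leq1/[T(1-1/x)]$.

*Proof.* Suppose that $\tilde W=\Theta(W^{\otimes n})$ satisfies $\Delta(\tilde W,W'^{\otimes m})\leq1/3$.

Take two unit vectors for which the ratios $\langle v|\tilde W|v\rangle/\langle v|W'^{\otimes m}|v\rangle$ differ by a factor $\beta\geq1$. Consider the experiment that uses one of them at random and reports which. With a suitable prior, the odds of the report are $\sqrt\beta$ under one process and $1/\sqrt\beta$ under the other. The distance between these distributions is $(\sqrt\beta-1)/(\sqrt\beta+1)$, so $\beta\leq4$. Hence, for some $\lambda>0$,

$$\lambda W'^{\otimes m}\leq\tilde W\leq4\lambda W'^{\otimes m}.\tag{S15}$$

The source is classical. For fixed signs $\mathbf s$, the simulator therefore acts as a measurement $\{M_h^{\mathbf s}\}$ on $(\mathbb C^T)^{\otimes m}$, whose outcome $h$ is the history fed to the source. Thus

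$$\langle\mathbf s|\tilde W|\mathbf s\rangle=\sum_hW^{\otimes n}(h)M^{\mathbf s}_h\ \geq\ X_t:=\sum_hg^{\otimes n}_{t-1}(h)M_h^{\mathbf s}.$$

Because the simulator respects chronology, $X_t$ does not depend on the signs of rounds $t,\dots,T$. Set all earlier signs to $+1$, and let $e=e_1^{\otimes m}$. We claim that

$$\langle e|X_t|e\rangle\leq4\lambda\,(2K_1/K_t)^m\quad\text{for all }t.\tag{S16}$$

For $t=1$ we have $X_1=\mathbb 1$. Equation (S15) gives $1\leq4\lambda$, since $W'$ has the eigenvalue one.

For $t\geq2$, take any product $v$ of $m$ vectors $v_\pm^t$, and choose the signs of round $t$ to match it. Equations (S13) and (S15) give

$$\langle v|X_t|v\rangle\leq4\lambda\|v\|^2\leq4\lambda(2K_1/K_t)^m .$$

The vector $e$ is the average of these products, and $X_t\geq0$ is the same for all of them. Convexity proves Eq. (S16).

Now set all signs to $+1$, and draw $h$ with probability $\langle e|M_h^{\mathbf s}|e\rangle$. By Eqs. (S15) and (S16),

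$$\mathbb E\sum_t\frac{(K_t/2)^m}{4T}\,g_{t-1}^{\otimes n}(h)\leq\lambda K_1^m\leq\mathbb E\,W^{\otimes n}(h).$$

Some history therefore satisfies, for all $t$ simultaneously,

$$\log\frac{W^{\otimes n}(h)}{g_{t-1}^{\otimes n}(h)}\geq m(c_t-1)-\log4T .$$

Multiply by $\theta_t$, sum over $t$, and apply Eq. (S12) to each of the $n$ copies. Since $\sum_t\theta_t(c_t-1)=T(1-1/x)$, we obtain

$$n\geq mT(1-1/x)-\frac{\log4T}x .$$

Letting $n\to\infty$ proves the claim. ∎

*Proof of Theorem 4.* Choose $x$ large and apply Propositions 4 and 5. The process $W$ is classical and $\mathscr C(W)\subseteq\mathscr C(W')$, so Theorem 3(2) gives $r(W'\to W)\geq1$. ∎

## VI. Example

Let $N(b|a_2)>0$ be a classical channel with its exit in round 1 and its entrance in round 2. Add an entrance in round 1 that takes a bit $a_1$ and multiplies the weight by $2^{\alpha a_1}$, where $\alpha\geq0$. Put

$$\overline N(b)=\max_aN(b|a),\qquad\underline N(b)=\min_aN(b|a),\qquad\overline P=\overline N\Big/\sum_b\overline N(b).$$

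For a fixed distribution $P$ of $b$, both constraints in Theorem 2 are weakest when $a_1=1$ and $a_2$ maximizes $N(b|a_2)$. The capacity region is therefore the union over $P$ of the sets of $R\geq0$ with

$$R_2\leq\mathbb E_P\log\frac{\overline N}{\underline N},\qquad R_1+R_2\leq\alpha+C_{\rm retro}(N)-D(P\|\overline P).$$

At $\alpha=0$, the largest $R_2$ is the retrocausal capacity of Ref. [4]. For large $\alpha$ it is $\max_b\log[\overline N(b)/\underline N(b)]$, the postselected capacity of Ref. [10]. The two capacities are thus the ends of one curve, and a sender can benefit from a machine whose entrance has already closed.

By Theorem 3, any regular two-round quantum source that can signal from its last round simulates this network at exactly the rate given by inclusion of the capacity regions.
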